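# Reinforcement Learning in Factored MDPs without a Planner: The Factored Span Determines the Trade-off between Computation and Regret

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how well a non-episodic factored Markov decision process (FMDP) can be learned when no planning oracle is available. Give factor $i$ a weight $q_i$ that bounds its factored span and its reward. Let $\phi_q(k)$ be the least weight whose removal breaks the FMDP into groups of at most $k$ factors. We give a decentralized algorithm whose running time is exponential only in $k$ and whose regret is $2\phi_q(k)T+\tilde O(\sqrt T)$. It needs no mixing or weak-interaction assumption. Under the non-uniform exponential time hypothesis, this trade-off is optimal up to polylogarithmic factors for *every* bounded-degree graph structure and *every* weight vector. If only the sum $Q$ of the factored spans is bounded, the optimal regret per step on an undirected network is $\min\{1,Q/r\}$ up to logarithms, where $r$ is the least radius of a ball containing more than $k$ factors. In particular, a binary tree can be as hard as an expander.

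## 1 Introduction

FMDPs describe exponentially large systems by small local tables (Boutilier et al., 2000). Since Kearns and Koller (1999), the hope has been to learn them with little data and little computation. The statistical half is well established. Regret polynomial in the size of the tables is known in the episodic setting (Osband and Van Roy, 2014; Tian et al., 2020; Chen et al., 2021) and the non-episodic setting (Xu and Tewari, 2020; Rosenberg and Mansour, 2021; Talebi et al., 2021). However, each of these algorithms enumerates the states or calls a planning oracle, and FMDP planning is intractable in general (Littman, 1997).

Xu and Tewari (2020) introduced the *factored span*, which measures how much the optimal bias can depend on one state factor. They proposed an algorithm, FSRL, with a regret bound in terms of the sum of these spans, and asked whether it has an efficient approximate implementation. We take up the question behind theirs. Given a graph structure and bounds on the factored spans, what is the least regret attainable with a given amount of computation?

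Existing oracle-free guarantees need further assumptions. Sparse sampling needs a small action set (Kearns et al., 2002), and Deng et al. (2022) assume a linear value function. Work on networked multi-agent learning relies on decay of correlations or entropy regularization (Qu et al., 2020; Zhang et al., 2023; Chakraborty et al., 2026; Zhang et al., 2026).

More is known for static problems. Treewidth governs exact constraint satisfaction and inference (Marx, 2010; Chandrasekaran et al., 2008). Cutting a graph into simple pieces gives approximation schemes (Lipton and Tarjan, 1980; Romero et al., 2021). For exact deterministic planning, Chen and Giménez (2010) show, under a complexity assumption, that only causal graphs with bounded components are tractable. We know of no published characterization of the trade-off between accuracy and time for FMDPs.

Our contributions are as follows.

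1. We give CutRL, an oracle-free algorithm that discards some factors and learns the remaining blocks separately. Its loss per step is at most the reward range plus the factored span of the discarded factors.
2. We show that no algorithm does substantially better, for any bounded-degree structure and any bounds on the individual spans and rewards. The main tool is a multi-stage random audit, which lets one factor enforce many constraints while storing only polylogarithmically many bits.
3. We determine the trade-off on every bounded-degree undirected network when only the sum of the spans is bounded. It is governed by the growth of balls.

The upper bounds are unconditional. The lower bounds rest on the hypothesis in Section 5, and they hold even for learners that are given the true model.

## 2 Preliminaries

### 2.1 Non-episodic MDP

A learner interacts with a finite MDP for $T$ steps without resets. The MDP has transition kernel $P$ and mean reward $R$. We assume that the optimality equation

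$$\lambda^*+h(s)=\max_a\{R(s,a)+Ph(s,a)\}\tag{1}$$

has a solution, as it does in every weakly communicating MDP. The regret is $\mathrm{Reg}_T=\sum_{t=1}^T(\lambda^*-r_t)$.

### 2.2 Factored MDP

We use the format of the lower bound in Xu and Tewari (2020), with one scope per factor. Factor $i\in[m]$ has a state-action set $\mathcal X_i=\mathcal S_i\times\mathcal A_i$ and a scope $Z_i\subseteq[m]$ containing $i$. For $x=(s,a)$,

$$P(s'\mid x)=\prod_iP_i(s'[i]\mid x[Z_i]).$$

The reward is a sum of individually observed terms. Term $i$ lies in a known interval $[0,w_i]$, has a law determined by $x[Z_i]$, and has mean $R_i(x[Z_i])$. We assume $|\mathcal S_i|\le W$ and $|\mathcal X[Z_i]|\le L$, with $L\ge2$.

The *graph structure* is $\mathcal G=(Z_i)_{i\in[m]}$. Its *overlap graph* $\Gamma$ joins two factors when their scopes intersect. We assume throughout that $\Gamma$ has degree at most a constant $\Delta$, so $|Z_i|\le\Delta+1$. Hidden constants may depend on $\Delta$. We call $\mathcal G$ an *undirected network* if $j\in Z_i$ implies $i\in Z_j$. For a vector $q$ and a set $C$, write $q(C)=\sum_{i\in C}q_i$.

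**Definition 1 (Factored span).** Let $sp_i(h)$ be the largest value of $h(s)-h(s')$ over states that differ only in factor $i$.

- For a *profile* $q\in[0,\infty)^m$, the class $\mathcal M(\mathcal G,q)$ contains the FMDPs with $w_i\le q_i$ and $sp_i(h)\le q_i$ for all $i$.
- For a number $Q\ge1$, the class $\mathcal M(\mathcal G,Q)$ contains the FMDPs with $\sum_iw_i\le1$ and $\sum_isp_i(h)\le Q$.

In both cases the bound is required for one solution $h$ of (1). The ordinary span $sp(h)=\max h-\min h$ is at most $\sum_isp_i(h)$.

**Definition 2 (Cuts and growth).** A set $C\subseteq[m]$ is a *$k$-cut* if every component of $\Gamma-C$ has at most $k$ vertices. Define

$$\phi_q(k)=\min\{q(C):C\text{ is a }k\text{-cut}\}.$$

Let $\mathrm{rad}(k)$ be the least radius of a ball in $\Gamma$ with more than $k$ vertices. When it is finite, $\mathrm{rad}(k)\le k$.

## 3 An Oracle-free Algorithm

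**Blocks.** Fix a $k$-cut $C$ and call the components of $\Gamma-C$ *blocks*. For a block $B$, let $\bar B=\bigcup_{i\in B}Z_i$. The sets $\bar B$ are pairwise disjoint, and $\bar B\setminus B\subseteq C$. Block $B$ observes $s[\bar B]$ and chooses $a[\bar B]$. Actions outside these sets are arbitrary.

Each block plans as if an adversary chose the next states of the discarded factors. For $v:\mathcal S[\bar B]\to\mathbb R$, let $\underline v$ be its minimum over the coordinates in $\bar B\setminus B$, and define

$$(\mathcal T_Bv)(s)=\max_{a[\bar B]}\Big\{\sum_{i\in B}R_i(x[Z_i])+\mathbb E_{y\sim\prod_{i\in B}P_i(\cdot\mid x[Z_i])}\,\underline v(y)\Big\}.$$

**Truncation.** Given prices $p\in[0,\infty)^m$, let

$$(\Pi v)(s)=\min_{s'}\Big\{v(s')+\sum_ip_i\mathbb 1\{s[i]\ne s'[i]\}\Big\}.$$

Then $\Pi v\le v$ and $sp_i(\Pi v)\le p_i$. If $v$ already satisfies these span bounds, then $\Pi v=v$. This is a coordinatewise version of the span truncation of Fruit et al. (2018).

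**Optimism.** Let $N_i(z)$ count the visits to $z\in\mathcal X[Z_i]$ before the current episode. Let $\hat R_i,\hat P_i$ be the corresponding empirical estimates, taken to be zero and uniform when $N_i(z)=0$. Put

$$\iota=W+\ln(2mLT/\delta),\qquad b_i(z)=(w_i+p_i)\min\{1,\sqrt{\iota/N_i(z)}\}.$$

The operator $\hat{\mathcal T}_B$ is $\mathcal T_B$ with $R_i$ replaced by $\hat R_i+b_i$ and $P_i$ replaced by $\hat P_i$.

> **Algorithm 1: CutRL**
>
> **Input:** a $k$-cut $C$, prices $p$, episode length $\tau$, horizon $T$, confidence $\delta$.
>
> In each episode of $\tau$ steps, each block $B$ does the following.
>
> 1. Update $\hat R_i,\hat P_i,b_i$ for $i\in B$.
> 2. Set $V^B_0=0$ and $V^B_u=\Pi\hat{\mathcal T}_BV^B_{u-1}$ for $u=1,\dots,\tau$.
> 3. When $u$ steps remain, play an action attaining the maximum in $(\hat{\mathcal T}_BV^B_{u-1})(s_t[\bar B])$.

Blocks never communicate. Since $|\mathcal X[\bar B]|\le L^k$, the whole run takes $mT\,L^{O(k)}$ arithmetic operations.

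## 4 Upper Bounds for CutRL

**Theorem 1 (Known profile).** Let $M\in\mathcal M(\mathcal G,q)$ and let $C$ be a $k$-cut. Run CutRL with $p=q$ and $\tau=\lceil\sqrt{T/L}\rceil$. With probability at least $1-\delta$,

$$\mathrm{Reg}_T\le2q(C)\,T+\tilde O\big(\|q\|_1\sqrt{WLT}\big).$$

For the best cut the first term is $2\phi_q(k)T$. The second has the form of the FSRL bound, although it uses a bound on each span and not only on their sum. The next result needs no knowledge of the spans.

**Theorem 2 (Unknown spans).** Let $M\in\mathcal M(\mathcal G,Q)$, $k\ge3$ and $\mathrm{rad}(k)<\infty$. Run CutRL with the random $k$-cut of Lemma 3, with $\tau=\mathrm{rad}(k)$, $\delta=1/T$, and $p_i=\tau w(B)$ for $i\in\bar B$ (zero elsewhere). Then

$$\mathbb E\,\mathrm{Reg}_T=O\Big(\frac{Q\log k}{\mathrm{rad}(k)}\Big)T+\tilde O\big(k^2\sqrt{WLT}\big).$$

Both proofs are in Appendix A. The optimal bias may be far from any sum of block functions. The argument uses it only as an approximate subsolution for an operator that splits exactly over the blocks.

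## 5 Lower Bounds and the Price of Computation

A learner has *cost* $\kappa\ge mT$ if its whole $T$-step run can be computed by a randomized Boolean circuit with $\kappa$ gates. The circuit may depend arbitrarily on the structure, the alphabets, the span bounds and $T$, and it may read the true tables. An algorithm running in time $t\ge mT$ has cost polynomial in $t$.

We assume the following non-uniform form of the exponential time hypothesis (Impagliazzo et al., 2001).

**Hypothesis.** There is $c>0$ such that, for all large $n$, no circuit of size $2^{cn}$ decides the satisfiability of 3-CNF formulas with $n$ clauses.

Below, $\alpha$ is a sufficiently large constant that depends only on $\Delta$ and the hypothesis.

### 5.1 Every structure and every profile

**Theorem 3 (Lower bound).** Fix any $\mathcal G$, $q$ and $T$, and integers $\alpha\le k<K\le m$ with $k\ge\log^4K$. For every learner of cost at most $2^{k/\log^\alpha k}$, there are an FMDP in $\mathcal M(\mathcal G,q)$ with $\log L\le\alpha\log^3K$ and an initial state such that

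$$\mathbb E\,\mathrm{Reg}_T\ge\frac{\phi_q(k)-\phi_q(K)}{\alpha\log^5K}\,T.$$

Take $K=m$, so that $\phi_q(K)=0$. Theorems 1 and 3 then say that **computation $2^k$ buys regret $\phi_q(k)$ per step**, up to factors polylogarithmic in $m$ in the exponent and in the regret. Finding an optimal cut is unnecessary. Lemma 7 computes a $k$-cut $C$ in polynomial time, and the lower bound holds with $q(C)$ in place of $\phi_q(k)$.

The proof is in Appendix C. Following Marx (2010), we route a hard formula through the graph by a multicommodity flow, here with the $q_i$ as capacities. A factor of large capacity may carry polynomially many paths, and storing a bit for each would require an exponential alphabet. We instead let a factor carrying $2^j$ paths audit each one with probability $2^{-j}$, with a fine of order $2^j$. The coins are revealed one level at a time. Lightly loaded factors must therefore commit before the learner knows what the heavily loaded ones will inspect.

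**Only products of small MDPs are easy.** Suppose $\Gamma$ contains a connected set of $k+1$ factors. Give each weight $1/(k+1)$, give all others weight zero, and take $K=k+1$. Theorem 3 gives regret $\Omega(T/(k\log^5k))$. Hence one component of size $\log^2m$ rules out polynomial-time learning with regret $\mathrm{poly}(m,L)\,T^{1-c}$, for every $c>0$, even when $Q=1$.

**The profile matters.** On a complete binary tree, the uniform profile $q_i=1/m$ has $\phi_q(k)=O(1/k)$. Regret $\varepsilon$ per step then needs only $mL^{O(1/\varepsilon)}$ operations per step. Now divide total weight one equally among the depths, and equally within each depth. Any $(m/4)$-cut meets at least half of the root-to-leaf paths, so $\phi_q(m/4)=\Omega(1/\log m)$. Regret $o(1/\log^6m)$ per step now costs $2^{m/\mathrm{polylog}\,m}$, although the network has treewidth one.

### 5.2 Bounded sum of spans

Theorem 3 allows rewards as large as the spans. The next theorem keeps the total reward in $[0,1]$ and shows that the linear dependence on $Q$ in Theorem 2 is necessary.

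**Theorem 4.** Fix an undirected network $\mathcal G$, $Q\ge1$, $T$, and $k\ge\alpha$ with $\mathrm{rad}(k)<\infty$. For every learner of cost at most $2^{k/\log^\alpha k}$, there are an FMDP in $\mathcal M(\mathcal G,Q)$ with $\log L\le\alpha\log^3k$ and an initial state such that

$$\mathbb E\,\mathrm{Reg}_T\ge\frac T\alpha\min\Big\{1,\frac{Q}{\mathrm{rad}(k)\log^2k}\Big\}.$$

The proof is in Appendix D and uses a single nonzero reward factor. Theorems 2 and 4 match up to factors polylogarithmic in $k$ alone. For small $\varepsilon$ and large networks, they give the following costs for regret $\varepsilon$ per step. The alphabets are as in Theorem 4, and we omit the factor $mT$.

| Network | $\mathrm{rad}(k)$ | Cost |
|---|---|---|
| Ring or three-leg | $\Theta(k)$ | $\exp\tilde\Theta(Q/\varepsilon)$ |
| $d$-dimensional grid | $\Theta(k^{1/d})$ | $\exp\tilde\Theta((Q/\varepsilon)^d)$ |
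| Binary tree or expander | $\Theta(\log k)$ | at least $\exp\exp\Omega((Q/\varepsilon)^{1/3})$ |

## 6 Example: Network Administration

Consider a per-machine version of the network administration problem (Guestrin et al., 2002) on an undirected network. Machine $i$ is down or up, so $\mathcal S_i=\{0,1\}$. If rebooted, it is up at the next step. Otherwise it is up with a probability given by an arbitrary nondecreasing function of $s[Z_i]$. Its reward $R_i(s[i],a[i])\in[0,1/m]$ is nondecreasing in $s[i]$.

**Proposition 1.** This FMDP belongs to $\mathcal M(\mathcal G,q)$ with $q_i=|Z_i|/m$.

*Proof.* Value iteration preserves monotonicity, so the optimal discounted value $V_\gamma$ is nondecreasing. Let $s,s'$ differ only at $i$. At $s'$, play the action that is optimal at $s$, but also reboot all of $Z_i$. The next state stochastically dominates the one obtained from $s$, and the immediate loss is at most $|Z_i|/m$. Thus $sp_i(V_\gamma)\le q_i$. For a fixed state $s_0$, a subsequential limit of $\big((1-\gamma)V_\gamma(s_0),\,V_\gamma-V_\gamma(s_0)\big)$ as $\gamma\to1$ solves (1) with the same bounds. ∎

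On a planar network, recursive separators give a $k$-cut of weight $O(1/\sqrt k)$ (Lipton and Tarjan, 1980). CutRL therefore reaches regret $\varepsilon$ per step after $\tilde O(\varepsilon^{-2})$ steps, using $m\,2^{O(1/\varepsilon^2)}$ operations per step. The interactions may be arbitrarily strong. If every machine is up with at least a constant probability, the diameter is exponential in $m$, so diameter-based bounds say nothing at this horizon.

## 7 Discussion

The factored span was introduced as a statistical measure. Our results show that it also measures computational difficulty. It is the price of cutting a factor out of the problem, and in the worst case no method improves much on cutting.

Three limitations remain. First, the hard instances use polylogarithmically many bits per factor, and we do not know whether the same bounds hold for binary factors. Second, bounded degree excludes an action shared by all factors. Third, we have not determined the trade-off when the reward ranges and the spans follow two unrelated profiles.

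## 8 Broader Impacts

This work is theoretical. It may help designers of networked controllers decide where a system can be split at little loss.

## A Proof of Theorems 1 and 2

Write $\beta=\sum_{i\in C}(w_i+sp_i(h))$, $\Lambda=\|w\|_1+\|p\|_1$ and $U^B_u=(\Pi\mathcal T_B)^u0$.

### A.1 Loss caused by the cut

**Lemma 1.** Suppose that either (a) $p_i\ge sp_i(h)$ for all $i$, or (b) $p_i\ge\tau w(B)$ for all $B$ and $i\in\bar B$. Then, for every $s$,

$$\sum_BU^B_\tau(s[\bar B])\ge\tau(\lambda^*-\beta)-sp(h).$$

*Proof.* For a function $v$ of the full state, let $\underline v=\min_{s[C]}v$ and

$$\mathcal Tv(s)=\max_a\Big\{\sum_{i\notin C}R_i(x[Z_i])+P\underline v(s,a)\Big\}.$$

Both $\mathcal T$ and $\Pi$ are monotone and commute with adding constants. Since the sets $\bar B$ are disjoint, both act term by term on sums $\sum_Bv_B(s[\bar B])$. Hence $\sum_BU^B_u=(\Pi\mathcal T)^u0$.

We have $\underline h\ge h-\sum_{i\in C}sp_i(h)$, so (1) gives $\mathcal Th\ge h+\lambda^*-\beta$. In case (a), $\Pi h=h$. Induction from $0\ge h-\max h$ then gives

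$$(\Pi\mathcal T)^u0\ge h-\max h+u(\lambda^*-\beta).$$

In case (b), $\mathcal T_B^u0$ takes values in $[0,uw(B)]$, so $\Pi$ leaves it unchanged for $u\le\tau$. The same induction applies with $\Pi$ omitted. ∎

### A.2 Loss caused by estimation

**Lemma 2.** Under either condition of Lemma 1, with probability at least $1-\delta$,

$$\mathrm{Reg}_T\le\beta T+sp(h)\,T/\tau+O\big(\Lambda(L\tau+\sqrt{\iota LT})\big).$$

*Proof.* Apply Hoeffding's inequality with a union bound over factors, scope values, sample sizes and subsets of $\mathcal S_i$. With probability at least $1-\delta/2$, every estimate based on $n$ samples satisfies

$$|\hat R_i-R_i|\le w_i\min\{1,\sqrt{\iota/n}\},\qquad \mathrm{TV}(\hat P_i,P_i)\le\min\{1,\sqrt{\iota/n}\}.$$

Suppose $sp_i(v)\le p_i$ for all $i$. The same then holds for $\underline v$. Replacing one transition factor at a time changes the expectation of $\underline v$ by at most $\sum_{i\in B}p_i\mathrm{TV}(\hat P_i,P_i)$. So each action value in $\hat{\mathcal T}_Bv$ exceeds the corresponding value in $\mathcal T_Bv$ by an amount in $[0,2\sum_{i\in B}b_i]$. Every $V^B_u$ satisfies these span bounds, and induction gives $V^B_u\ge U^B_u$.

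Let $V_u=\sum_BV^B_u$. Using $\Pi v\le v$, $\underline v\le v$ and nonnegativity of rewards, at a time $t$ with $u$ steps remaining we have

$$V_u(s_t)\le R(x_t)+2\sum_{i\notin C}b_i(x_t[Z_i])+PV_{u-1}(x_t).$$

Sum this over a complete episode and apply Lemma 1. The regret in that episode is at most

$$\tau\beta+sp(h)+2\sum_t\sum_{i\notin C}b_i(x_t[Z_i])+\sum_t\zeta_t,$$

where $\zeta_t=R(x_t)-r_t+PV_{u-1}(x_t)-V_{u-1}(s_{t+1})$. These are martingale differences bounded by $\Lambda$. By Azuma's inequality, their total is $O(\Lambda\sqrt{\iota T})$ with probability at least $1-\delta/2$.

At the $n$th visit to a scope value, its count at the start of the episode is at least $n-\tau$. By Cauchy–Schwarz, the bonuses of factor $i$ therefore sum to at most $(w_i+p_i)(L\tau+2\sqrt{\iota LT})$. A final incomplete episode costs at most $\tau\|w\|_1$. ∎

*Proof of Theorem 1.* Here $\beta\le2q(C)$, $sp(h)\le\|q\|_1$ and $\Lambda\le2\|q\|_1$. For $T\ge L$, apply Lemma 2. For $T<L$, the regret is at most $\|q\|_1T\le\|q\|_1\sqrt{LT}$. ∎

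### A.3 A random cut

We use the partition of Calinescu et al. (2005), with the volume-ratio analysis of Fakcharoenphol et al. (2004).

**Lemma 3.** If $k\ge3$ and $r=\mathrm{rad}(k)<\infty$, one can sample in polynomial time a $k$-cut that contains each vertex with probability at most $4\ln k/r$.

*Proof.* For $r\le3$, take $C=[m]$. Otherwise draw $\rho$ uniformly from $\{1,\dots,r-2\}$ and order the vertices at random. Assign each vertex to the first vertex within distance $\rho$. Each resulting cluster has at most $k$ vertices. Let $C$ consist of the vertices with a neighbor in another cluster.

Let $n_\rho$ be the size of the ball of radius $\rho$ around $i$. If the first vertex within distance $\rho+1$ of $i$ is within distance $\rho-1$, then $i\notin C$. Hence

$$\Pr(i\in C\mid\rho)\le1-n_{\rho-1}/n_{\rho+1}\le\ln(n_{\rho+1}/n_{\rho-1}).$$

The average over $\rho$ telescopes to at most $2\ln k/(r-2)$. ∎

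*Proof of Theorem 2.* Lemma 3 gives $\mathbb E\beta\le4(Q+1)\ln k/\mathrm{rad}(k)$. Also $sp(h)\le Q$, $\tau\le k$ and $\Lambda=O(k^2)$. For $T\ge k^2L$, apply Lemma 2. Otherwise the regret is at most $T\le k\sqrt{LT}$. ∎

## B Tools for the Lower Bounds

The use of probabilistically checkable proofs for hardness of stochastic optimization goes back at least to Condon et al. (1997).

**Lemma 4 (Gap formulas).** There are constants $d,c_0,\eta>0$ with the following property. For every large $N$, a 3-CNF with at most $N/\log^{c_0}N$ clauses can be converted in time $\mathrm{poly}(N)$ into a 3-CNF $\Phi$ with exactly $N$ clauses, at most $N$ variables, and at most $d$ occurrences of each variable. If the input is satisfiable, so is $\Phi$. Otherwise every assignment violates at least $\eta N$ clauses of $\Phi$.

*Proof.* The PCP theorem of Dinur (2007), building on Ben-Sasson and Sudan (2008), gives a constant gap with a polylogarithmic increase in size. The degree reduction of Papadimitriou and Yannakakis (1991) bounds the occurrences at a constant-factor cost. Take disjoint copies until there are between $N/6$ and $N/3$ clauses. Then repeat each clause between three and six times to reach exactly $N$. ∎

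A *round* is a decision process with stages $0,\dots,J$. Stage $0$ produces a record $z_0\sim F_0(\cdot\mid a^0)$, and stage $u$ produces $z_u\sim F_u(\cdot\mid z_{u-1},a^u)$. The payoff is $g(z_J)\ge0$. Its optimal values are

$$V_J=g,\qquad V_{u-1}(z)=\max_aF_uV_u(z,a),\qquad\lambda=\max_aF_0V_0(a).$$

The *pipeline* of this round is the MDP that starts a new round at every step. Its state is $(z_0,\dots,z_J)$, its action is $(a^0,\dots,a^J)$, and its reward is $g(z_J)$. The next state has independent components $z'_0\sim F_0(\cdot\mid a^0)$ and $z'_u\sim F_u(\cdot\mid z_{u-1},a^u)$. If the kernels and the payoff factor over $\mathcal G$, so does the pipeline.

**Lemma 5.** The pair $\lambda$ and $h=\sum_uV_u(z_u)$ solves (1) for the pipeline. If $h(s_1)=0$, every learner has expected total reward at most $\lambda T$.

*Proof.* The maximum in (1) separates over the stages and equals $V_J(z_J)+\lambda+\sum_{u<J}V_u(z_u)$. Summing (1) along a trajectory bounds the expected reward by $\lambda T+h(s_1)-\mathbb Eh(s_{T+1})$, and $h\ge0$. ∎

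**Lemma 6.** Suppose a randomized circuit of size $\sigma$ maps a gap formula $\Phi$ with $N$ clauses to a number $\lambda_0$, the tables of a pipelined FMDP driven by fair coins, and an initial state. Suppose that, with probability at least $0.9$:

- the FMDP belongs to a class $\mathcal M$, has rewards in $[0,\bar w]$, and has $h(s_1)=0$;
- $\lambda^*\ge\lambda_0$ if $\Phi$ is satisfiable, and $\lambda^*\le\lambda_0-\varepsilon$ otherwise.

If a learner of cost $\kappa$ has expected regret at most $\varepsilon T/2$ throughout $\mathcal M$, then the hypothesis implies $\log(\sigma\kappa\bar w/\varepsilon)=\Omega(N/\log^{c_0}N)$.

*Proof.* The learner's expected average reward is at least $\lambda_0-\varepsilon/2$ in the satisfiable case. By Lemma 5, it is at most $\lambda_0-\varepsilon$ otherwise. Simulating $O((\bar w/\varepsilon)^2)$ runs distinguishes the cases with overall probability at least $2/3$. Take a majority over $\mathrm{poly}(N)$ repetitions and fix coins that work for every input. By Lemma 4, the resulting circuit of size $(\sigma\kappa\bar w/\varepsilon)^{O(1)}$ decides 3-CNFs with $N/\log^{c_0}N$ clauses. ∎

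## C Proof of Theorem 3

We may assume $\phi_q(k)>\phi_q(K)$.

### C.1 Finding well-connected sets

Give each edge $e=\{v,v'\}$ of $\Gamma$ the capacity $c_e=\min\{q_v,q_{v'}\}$. For $|U|\ge2$, let $f(U)$ be the largest $f$ such that all ordered pairs of distinct vertices in $U$ can simultaneously send $f/|U|$ units of flow inside $\Gamma[U]$. Considering the flow to and from one vertex gives

$$f(U)\le\Delta q_v\qquad(v\in U).\tag{2}$$

We use the uniform multicommodity flow theorem of Leighton and Rao (1999). In this notation, it finds in polynomial time a nonempty $S\subset U$ with $|S|\le|U|/2$ and

$$c(S,U\setminus S)=O\big(f(U)\,|S|\log|U|\big).$$

**Lemma 7.** Given a $K$-cut $C_0$, one can find in polynomial time a $k$-cut $C_0\cup C$ and a family $\mathcal U$ of disjoint sets, with sizes in $(k,K]$, such that

$$q(C)=O(\log^2K)\sum_{U\in\mathcal U}|U|f(U).$$

*Proof.* Start with the components of $\Gamma-C_0$. While a part $U$ has more than $k$ vertices, split off the set $S_U$ given by the theorem. Put the lighter endpoint of each separated edge into $C$. Then $C_0\cup C$ is a $k$-cut, and $q(C)=O(\log K)\sum_Uf(U)|S_U|$, summed over the split parts.

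Group the split parts by the integer $j$ with $2^j<|U|\le2^{j+1}$. The smaller side of a split leaves the group. Each group therefore consists of nested chains whose largest members are disjoint. Within a chain the sets $S_U$ are disjoint, so the chain contributes at most $2|U^*|f(U^*)$ to the sum, where $U^*$ maximizes $f$ on the chain. Among the $O(\log K)$ groups, choose the one with the largest contribution, and take its sets $U^*$. ∎

Apply the lemma with an optimal $C_0$. Discard sets that contribute less than a $1/(2m)$ fraction of the sum, which loses at most half of it. This leaves

$$\sum_{U\in\mathcal U}|U|f(U)=\Omega\Big(\frac{\phi_q(k)-\phi_q(K)}{\log^2K}\Big).\tag{3}$$

These sets and their flows do not depend on the formula, so they can be built into the reduction. We construct a separate game on each set. Fix $U\in\mathcal U$ and write $n=|U|$ and $f=f(U)$.

### C.2 Routing the formula

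Take $\lfloor n/k\rfloor$ disjoint copies of a gap formula with $k$ clauses. Together they have between $n/2$ and $n$ clauses. Place at most one clause and one variable at each vertex of $U$.

For each literal occurrence, choose a path from its clause to its variable. As in Valiant and Brebner (1981), pick a uniform intermediate vertex, sample the two halves from the flow, and erase loops. Make these choices independently.

Each vertex starts at most three paths and ends at most $d$. The expected number of paths through $e$ is therefore at most $(d+3)c_e/f$. By (2), $c_e/f\ge1/\Delta$. A Chernoff bound shows that, with probability at least $1/2$, every edge carries $O(\log K)\,c_e/f$ paths. With $O(\log m)$ attempts per set, this holds for all sets with probability at least $0.9$.

The *height* of a used edge is the base-two logarithm of its number of paths, rounded up. All heights are at most $J=\lceil\log_2(3K)\rceil$. Let $j(v)$ be the largest height at $v$, or zero if no edge at $v$ is used. Then

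$$2^{j(v)}=O(\log K)\,q_v/f.\tag{4}$$

A path $v_0,\dots,v_\ell$ has *positions* $0,\dots,\ell+1$. Position $0$ is its source, positions $1,\dots,\ell$ are its edges, and position $\ell+1$ is its sink. Write $j_i$ for the height of position $i$, with $j_0=j_{\ell+1}=0$. *Step $i$* is the passage from position $i$ to position $i+1$. It takes place at $v_i$.

### C.3 The audit game

Let $b=\Theta(\log K)$ with a sufficiently large constant. A round has stages $u=0,\dots,J$.

**Announcements.** In stage $0$, the learner assigns all variables and chooses one literal of each clause. A path's source is *marked* if its literal was chosen. Its sink is marked if its literal is true.

In each stage $u$, including stage $0$, the learner announces a list of at most $b$ paths for each edge of height $u$. A path's position at an edge is marked if the path is on that edge's list.

**Coins.** After the announcements of stage $u-1$, a fair coin $\xi_{i,u}$ is tossed for every path and every step $i$ such that position $i$ is marked and $j_i<u\le j_{i+1}$. The learner sees these coins before stage $u$.

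**Fines.** Step $i$ of a path is a *violation* if position $i$ is marked, position $i+1$ is unmarked, and all coins of that step are heads. The last condition is vacuous when $j_{i+1}\le j_i$. The fine is $2^{\max\{j_i,j_{i+1}\}}$, charged at $v_i$.

At most $\Delta b+1$ steps at a vertex $v$ begin at a marked position. The total fine at $v$ is thus at most $(\Delta b+1)2^{j(v)}$.

**Lemma 8 (Soundness).** Suppose that a path has a marked source and an unmarked sink after the announcements of stage $0$. Under any continuation strategy, its expected total fine is at least one.

*Proof.* We search for a violation. After the announcements of stage $u$, the search holds positions $i<i'$ such that:

- $i$ is marked and $i'$ is unmarked;
- both have height at most $u$, and all positions between them have height greater than $u$;
- all coins of step $i$ tossed so far are heads.

At stage $0$, some two successive positions of height zero have these properties.

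If $i'=i+1$, stop. All coins of step $i$ have then been tossed, so it is a violation.

Otherwise $j_{i+1}>u$, and $\xi_{i,u+1}$ is tossed next. On tails, abandon the search. On heads, wait for the announcements of stage $u+1$. Consider the sequence consisting of $i$, the intermediate positions of height $u+1$, and $i'$. Some marked member is immediately followed by an unmarked one, and this pair satisfies the three properties for $u+1$.

The search ends by stage $J$. If it stops at stage $u>0$, the pair has just changed, so one of its members has height exactly $u$. A violation found at stage $u$ therefore has fine $2^u$, and this also holds for $u=0$. The fine found is thus the final value of a unit stake that is doubled or lost on each of at most $J$ fair tosses. Its expectation is one. ∎

**Lemma 9 (Completeness).** If the formula is satisfiable, some strategy has expected total fine at most $\eta n/4$.

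*Proof.* Announce a satisfying assignment and choose a true literal in each clause. Never list a path that was not chosen. For the analysis, imagine all possible coins drawn in advance.

On a chosen path, for $1\le u\le j_i$, let $\pi(i,u)$ be the last position before $i$ with height less than $u$. Mark position $i$ exactly when

$$\xi_{\pi(i,u),u}\text{ is heads for every }u=1,\dots,j_i.$$

The rule is vacuous at height zero, so it agrees with the marks at the source and sink. For now, ignore the limit on list sizes.

First, the rule uses only revealed coins. Inspect them in increasing order of $u$, stopping at the first tails. Let $i_0=\pi(i,u)$. For $u'\le j_{i_0}$ we have $\pi(i_0,u')=\pi(i,u')$, and $j_{i_0}<u$. So if the earlier coins were heads, $i_0$ is marked. Since $j_{i_0}<u\le j_{i_0+1}$, the coin $\xi_{i_0,u}$ was then tossed before stage $u$.

Second, the rule creates no violation. For $u\le\min\{j_i,j_{i+1}\}$ we have $\pi(i+1,u)=\pi(i,u)$. For $j_i<u\le j_{i+1}$ we have $\pi(i+1,u)=i$. Hence, if $i$ is marked and the coins of step $i$ are heads, $i+1$ is marked.

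Finally, on an edge of height $j$, at most $2^j$ paths are marked independently, each with probability at most $2^{-j}$. Its list overflows with probability at most $1/b!$. There are at most $\Delta n$ edges, and the total fine is always $O(bn^2)$. Playing arbitrarily after an overflow gives expected fine $O(bn^3/b!)\le\eta n/4$. ∎

### C.4 The FMDP

The record of vertex $v$ contains its own stage-zero choices, the lists announced so far on its edges, and the coins of its steps. For an edge $\{v,v'\}$, fix a factor in $Z_v\cap Z_{v'}$ and make the edge's list a component of that factor's action. Both endpoints can read it. The next record of $v$ then depends only on its own record and the actions in its scope.

Allow also a blank record, which stays blank and pays zero. Stage $0$ never produces it. A nonblank final record pays

$$\theta_U\big[(\Delta b+1)2^{j(v)}-\text{fine at }v\big],$$

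where the fine is computed from that record alone. This payoff lies in $[0,\omega_v]$, with $\omega_v=\theta_U(\Delta b+1)2^{j(v)}$. By (4), we can choose a power of two $\theta_U=\Theta(f(U)/\log^3K)$ such that $(J+1)\omega_v\le q_v$.

Run the games of all $U\in\mathcal U$ together, give the other factors trivial states and zero rewards, and form the pipeline. Start with all records blank, so that $h(s_1)=0$.

Changing the record of $v$ changes only the law of the next record of $v$. Hence $sp_v(V_{u-1})\le sp_v(V_u)\le\dots\le\omega_v$. Lemma 5 gives $sp_v(h)\le(J+1)\omega_v\le q_v$, so the FMDP is in $\mathcal M(\mathcal G,q)$.

Each record has $O(\log^2K)$ bits, and a factor holds $J+1$ records. Thus $\log L=O(\log^3K)$, with alphabets that can be fixed independently of the formula. The $\theta_U$ are within a factor $\mathrm{poly}(m)$ of each other, so rewards take $O(\log m)$ bits in a common unit.

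Put $\bar w=\sum_v\omega_v$ and $\varepsilon=\frac\eta4\sum_U\theta_U|U|$. If the formula is satisfiable, Lemma 9 gives $\lambda^*\ge\bar w-\varepsilon$. Otherwise at least $\eta|U|/2$ clauses in each $U$ choose a false literal, and Lemma 8 gives $\lambda^*\le\bar w-2\varepsilon$. By (3),

$$\varepsilon=\Omega\big((\phi_q(k)-\phi_q(K))/\log^5K\big).$$

Apply Lemma 6 with $N=k$, $\lambda_0=\bar w-\varepsilon$, $\bar w/\varepsilon=K^{O(1)}$ and $\sigma=m^{O(1)}2^{O(\log^3K)}$. Since $m\le\kappa$ and $\log^3K\le k^{3/4}$, regret at most $\varepsilon T/2$ requires $\log\kappa=\Omega(k/\log^{c_0}k)$. This proves the theorem for large enough $\alpha$. ∎

## D Proof of Theorem 4

Let $r=\mathrm{rad}(k)$ and let $N=2^n$ be the largest power of two not exceeding $k$. Take a gap formula with $N$ clauses and index its variables by $0,\dots,N-1$, adding unused variables if necessary. A *level-$j$ interval* is a dyadic interval of $2^j$ indices.

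**Labels.** Label the clauses by a uniformly random bijection with $\{0,1\}^n$. Fix a level-$j$ interval $I$ and a string $y$ of length $j$. At most $d2^j$ clauses contain a variable of $I$. The probability that at least $b$ of them have prefix $y$ is at most $\binom{d2^j}{b}2^{-jb}\le d^b/b!$. There are $(n+1)N$ triples $(j,I,y)$. For a suitable $b=O(n)$, with probability at least $0.9$ every triple has at most $b$ such clauses.

**The round.** Let $D_j=\min\{2^j,4r\}$, $u_j=\sum_{j'<j}D_{j'}$ and $J=u_n\le4rn$. A stage $u\in[u_j,u_{j+1})$ has level $j$, and stage $J$ has level $n$. The record at a stage of level $j$ consists of:

- a query string of length $j$;
- one cell for each level-$j$ interval $I$, holding values for at most $6b$ variables of $I$.

In stage $0$, the action assigns every variable. In each later stage, it names at most $6b$ variables for each cell $I$. That cell receives whichever of their values are present in the previous stage's cells inside $I$. The query is copied, with a fair bit appended when the level increases. The payoff is $w$ if the final cell contains a true literal of the clause labelled by the query, and zero otherwise.

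We claim that $V_u(z)/w$ is the fraction of clauses extending the query that are satisfied by some value stored in $z$. This follows by backward induction. No action after stage $0$ creates values, which gives one inequality. For the other, name for each next cell $I$ all its variables that occur in clauses extending the current query. There are at most $2b$ such clauses meeting $I$, hence at most $6b$ variables, and nothing relevant is lost.

Consequently $\lambda^*=w$ for a satisfiable formula, and $\lambda^*\le(1-\eta)w$ otherwise. A state with all cells empty has $h=0$.

At level $j$, changing one cell changes $V_u$ by at most $wb/2^{n-j}$, and there are $2^{n-j}$ cells. Changing the query changes $V_u$ by at most $w$. However these objects are grouped into factors, Lemma 5 gives

$$\sum_isp_i(h)\le w(b+1)(J+1)=O(wr\log^2k).$$

We can therefore take $w$ to be a power of two of order $\min\{1,Q/(r\log^2k)\}$, with $w\le1$ and total factored span at most $Q$.

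**Placing the cells.** Join $i$ to the other members of $Z_i$. Neighbors in $\Gamma$ are at distance at most two in this network. Breadth-first search therefore gives a tree with $N$ vertices and diameter at most $4r$. Let $v_0,v_1,\dots$ be its Euler tour, in which each vertex appears at most $\Delta+1$ times. For each interval $I$, the vertices $\{v_x:x\in I\}$ form a subtree.

Let $I$ have level $j<n$ and parent $I'$. The tree path from $v_{\min I}$ to $v_{\min I'}$ lies in the subtree of $I'$ and has some length $\ell\le D_j$. Extend it to exactly $D_j$ steps by following the tour from index $\min I'$ for $\lfloor(D_j-\ell)/2\rfloor$ steps, retracing them, and pausing once if needed. This walk stays in the same subtree and visits each vertex $O(\Delta)$ times.

For $0\le e<D_j$, place cell $I$ of stage $u_j+e$, together with its action, at the vertex reached after $e$ steps of this walk. Place the final cell at $v_0$. Place each query with the cell of its stage whose interval contains $0$.

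Every cell and query now reads only from its own vertex or a neighbor, and the reward is computed at $v_0$. The pipeline thus has structure $\mathcal G$ and belongs to $\mathcal M(\mathcal G,Q)$. A vertex lies in at most $\Delta+1$ subtrees per level, so it holds $O(n)$ cells and queries of $O(n^2)$ bits each. Hence $\log L=O(\log^3k)$.

Lemma 6, with $\lambda_0=\bar w=w$, $\varepsilon=\eta w$ and $\sigma=m^{O(1)}2^{O(\log^3k)}$, completes the proof. ∎
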